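# The Viscosity Implicit Midpoint Rule with Powers of Two Nonexpansive Mappings: Lower and Upper Residual Bounds in Dimension $d$

Claude

*Autonomous unpublished manuscript*

**Abstract :** Dhakal and Sintunavarat introduced a viscosity implicit midpoint rule that applies the powers $T^n$ and $S^n$ at step $n$. We bound the worst-case residual of its last iterate for nonexpansive mappings with a common fixed point on convex subsets of $\mathbb R^d$ of diameter at most $2$. Let the viscosity weight be $(n+1)^{-q}$, $0<q\le1$, and let the ratio of the other two weights be constant or $1/\log(n+2)$. Then the residual decays polynomially in each dimension, but the best exponent is $e^{-\Theta(d)}$. The least dimension in which step $N$ can have a residual above a small fixed constant is $\Theta(\log\log N)$. The lower bound uses two orthogonal matrices. It holds at infinitely many steps for a general class of monotone parameters, and it yields a convergent iteration in $\ell^2$ with arbitrarily slow residuals.

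**Keywords :** viscosity; implicit midpoint rule; common fixed point; asymptotic regularity; lower bound.

**2020 Mathematics Subject Classification :** 47J26; 47H09; 65J15.

## 1 Introduction

In 2000, Moudafi [1] used a contraction to select a fixed point of a nonexpansive mapping. Xu et al. [2] combined this device with the implicit midpoint rule. Zhao et al. [3] treated asymptotically nonexpansive mappings by inserting the power $T^n$, as in Schu's iteration [4]. In 2019, Dhakal and Sintunavarat [5] considered two self-mappings $S,T$ of a closed convex subset $C$ of a real Hilbert space, a contraction $f:C\to C$, and the rule

$$x_1\in C,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nT^n\Big(\frac{x_n+x_{n+1}}2\Big)+\gamma_nS^n\Big(\frac{x_n+x_{n+1}}2\Big).\tag{1.1}$$

Their Theorem 3.1 gives strong convergence to a common fixed point. For nonexpansive mappings that have such a point, its hypotheses are

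$$\alpha_n+\beta_n+\gamma_n=1,\quad \sum\alpha_n=\infty,\quad\gamma_n\to1,\quad \|T^nx_n-x_n\|+\|S^nx_n-x_n\|\to0.\tag{1.2}$$

(The limits of $\alpha_n$ and $\beta_n$ are misprinted there as $1$.) It gives no estimate of the residual

$$r(x):=\max\{\|x-Tx\|,\|x-Sx\|\}.$$

Without powers, dimension-free rates of order $1/n$ are known for suitable parameters. See [6, 7] for viscosity iterations and [8] for an iteration with two mappings. Park and Ryu [9] proved the matching oracle lower bound for one mapping. With powers of one mapping, Kohlenbach and Lambov [10] and Kohlenbach and Leuştean [11] obtained rates of metastability and bounds on the first index with a small residual. As noted in [11], no uniform effective rate exists in the larger class of asymptotically weakly quasi-nonexpansive mappings. These results do not decide how small $r(x_N)$ must be in (1.1).

We study this question under the following standing conditions:

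(B1) $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\alpha_n+\beta_n+\gamma_n=1$ and $\beta_n\le\gamma_n$;

(B2) $\{\alpha_n\}$ and $\{\beta_n/\gamma_n\}$ are nonincreasing;

(B3) $\sum\alpha_n=\infty$ and $\alpha_n/\beta_n\to0$.

Let $\mathcal R_N(d)$ be the supremum of $r(x_N)$ over all closed convex $C\subseteq\mathbb R^d$ of diameter at most $2$, all nonexpansive $S,T:C\to C$ with a common fixed point, and all $f$ and $x_1$. Put $L_N:=\min\{N,1/\alpha_N\}$. We prove that, with absolute constants $c,c'>0$,

$$c\,L_N^{-2(0.98)^d}\ \le\ \mathcal R_N(d)\ \le\ c'\,\beta_N^{-1/2}L_N^{-26^{-d}/48}\qquad(d\ge6)\tag{1.3}$$

at every large regular index $N$ (Definition 2.1). There are always infinitely many regular indices, and for the usual parameters every index is regular. In particular, no dimension-free rate can be added to the theorem of [5], even for linear isometries.

The lower bound borrows the idea of transport along a "dark state" from stimulated Raman adiabatic passage [12], together with the first-order correction familiar from the adiabatic theorem [13]. Chains of almost lossless transfers also occur in products of projections [14], where the order of the factors may be chosen freely. Here the order is prescribed, and the powers themselves time the transfers. The upper bound compares the iteration with its translate by an approximate period.

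Section 2 contains the auxiliary lemmas, and Section 3 proves both sides of (1.3). Section 4 treats the optimal exponent, the critical dimension, slow convergence in $\ell^2$ and the best iterate.

## 2 Preliminaries

Conditions (B1)–(B3) are assumed throughout. The symbols $\lesssim$ and $O(\cdot)$ involve absolute constants. We put $\rho_n:=\gamma_n/\beta_n$, and for any sequence we write $\bar z_n:=(z_n+z_{n+1})/2$.

For nonexpansive $S,T$, the contraction principle shows that (1.1) defines $x_{n+1}$ uniquely. The rule is equivalent to

$$\tfrac12(x_{n+1}-x_n)=\alpha_n(f(x_n)-\bar x_n)+\beta_n(T^n\bar x_n-\bar x_n)+\gamma_n(S^n\bar x_n-\bar x_n).\tag{2.1}$$

**Definition 2.1.** An index $N$ is *regular* if $n^4\alpha_n/\rho_n\le N^4\alpha_N/\rho_N$ whenever $N/2\le n\le N$.

**Remark 2.2.** Eventually $n^4\alpha_n/\rho_n\ge(n^2\alpha_n)^2$, and the right side is unbounded by (B3). Hence infinitely many indices are regular. All indices are regular if $\alpha_n=(n+1)^{-q}$ with $0<q\le1$, and $\rho_n$ is constant, $\log(n+2)$, or $n^{q'}$ with $0<q'<q$. The last two choices satisfy the parameter conditions in (1.2).

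Let $N$ be large and regular, and let $N/2\le n\le N$. The numbers $\alpha_n/\alpha_N$ and $\rho_N/\rho_n$ are at least $1$, and their product is at most $(N/n)^4$. Since $\beta_n=(1-\alpha_n)/(1+\rho_n)$, we obtain

$$\alpha_n\le16\alpha_N\le\beta_N,\qquad\beta_n\ge\frac{\beta_N}2,\qquad\gamma_n\ge\frac14,\qquad\frac{\beta_n}{\beta_N},\ \frac{\gamma_n}{\gamma_N}=1+O\Big(1-\frac nN\Big).\tag{2.2}$$

**Lemma 2.3.** *Let $\operatorname{diam}C\le2$, let $S,T$ be nonexpansive with a common fixed point $z$, and put*
$$E_n:=\beta_n\|T^n\bar x_n-\bar x_n\|^2+\gamma_n\|S^n\bar x_n-\bar x_n\|^2.$$
*Then*

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+16\alpha_n-2E_n,\qquad\|x_{n+1}-x_n\|\le4\alpha_n+2E_n^{1/2}.\tag{2.3}$$

*If $\alpha_n\le1/2$ and $x\in\{x_n,\bar x_n,x_{n+2}\}$, then*

$$\beta_{n+1}\|Tx-x\|^2+\|Sx-x\|^2\lesssim E_n+E_{n+1}+\alpha_n^2.\tag{2.4}$$

*Proof.* Take the inner product of (2.1) with $4(\bar x_n-z)$, and use $2\langle T^nx-x,x-z\rangle\le-\|T^nx-x\|^2$ and its analogue for $S$. This gives the first inequality. The second follows from (2.1) by the Cauchy–Schwarz inequality.

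For (2.4), note that
$$\|Tx-x\|\le\|T^nx-x\|+\|T^{n+1}x-x\|\le\sum_{i=n}^{n+1}\big(\|T^i\bar x_i-\bar x_i\|+2\|x-\bar x_i\|\big),$$
and likewise for $S$. Now use (2.3), $\beta_n\ge\beta_{n+1}/2$ and $\gamma_n,\gamma_{n+1}\ge1/4$. □

By the *orthogonal case* we mean that $C$ is the closed unit ball, $S,T$ are orthogonal operators, $f\equiv u$ and $x_1=u$. In this case we put $G_n:=\beta_n(T^n-I)+\gamma_n(S^n-I)$.

**Lemma 2.4.** *The following statements hold in the orthogonal case.*

*(i) Given vectors $z_n$, define their defect by $\varepsilon_n:=\frac12(z_{n+1}-z_n)-\alpha_n(u-\bar z_n)-G_n\bar z_n$. Then*
$$\|x_{n+1}-z_{n+1}\|\le(1-\alpha_n)\|x_n-z_n\|+2\|\varepsilon_n\|.$$

*(ii) Let $e,g$ be orthonormal, $u\perp g$ and $Tg=-g$. Suppose that $S$ rotates their plane from $e$ towards $g$ through an angle $\theta>0$. Put $y_n:=\langle x_n,g\rangle$ and $\omega_n:=\alpha_n+(1-(-1)^n)\beta_n\in(0,1]$. If $n\theta\le\kappa\le\langle\bar x_n,e\rangle$, then*
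$$(1+\omega_n)y_{n+1}\ge(1-\omega_n)y_n+\tfrac23\gamma_n\kappa n\theta.$$

*Proof.* (i) The errors $D_n:=\|x_n-z_n\|$ satisfy $D_{n+1}\le\frac12(1-\alpha_n)(D_n+D_{n+1})+\|\varepsilon_n\|$. Solve for $D_{n+1}$.

(ii) Since $|\bar y_n|\le1$ and $n\theta\le\kappa\le1$, we have
$$\langle S^n\bar x_n,g\rangle\ge\bar y_n-\tfrac12(n\theta)^2+\tfrac56\kappa n\theta\ge\bar y_n+\tfrac13\kappa n\theta.$$
Insert this into the $g$-coordinate of (1.1). □

The next lemma combines a recurrence argument going back to [15] with the approximation of near-isometries by isometries [16]. We give a proof because the dependence on $d$ matters.

**Lemma 2.5.** *Let $C\subseteq\mathbb R^d$ be closed, with $0\in C$ and $\operatorname{diam}C\le2$. Let $T:C\to C$ be nonexpansive with $T0=0$. For each $n$ there is an orthogonal matrix $U$ such that*
$$\|Tx-Ux\|\lesssim d\,n^{-1/(4d)}\qquad(x\in T^n(C)).$$

*Proof.* Put $\eta:=12n^{-1/(2d)}$, and let $x=T^na$, $y=T^nb$. The points $(T^ia,T^ib)$, $0\le i\le n$, lie in a ball of radius $3$ in $\mathbb R^{2d}$. By comparing volumes, two of them, with indices $i<i'$, are within distance $\eta$. Applying $T^{n-i}$ shows that $T^{i'-i}$ moves $x$ and $y$ by at most $\eta$. Hence
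$$\|x-y\|-2\eta\le\|Tx-Ty\|\le\|x-y\|.$$
Since $0\in T^n(C)$, polarization gives $|\langle Tx,Ty\rangle-\langle x,y\rangle|\lesssim\eta$ on $T^n(C)$.

Choose in $T^n(C)$ a basis $\{v_i\}$ of its span with maximal volume. By Cramer's rule, each $x\in T^n(C)$ equals $\sum c_iv_i$ with $|c_i|\le1$. Expanding the square gives $\|Tx-\sum c_iTv_i\|^2\lesssim d^2\eta$.

Let $V,W$ be the matrices with columns $v_i$ and $Tv_i$. Polar decomposition and operator monotonicity of the square root give an orthogonal $U$ with
$$\|UV-W\|=\|(V^*V)^{1/2}-(W^*W)^{1/2}\|\le\|V^*V-W^*W\|^{1/2}\lesssim(d\eta)^{1/2}.$$
Thus $\|Tx-Ux\|\lesssim d\eta^{1/2}$. □

**Lemma 2.6.** *Let $\lambda_1,\dots,\lambda_d$ be complex numbers of modulus one, and let $h\ge7$ be an integer. There are an even integer $p\ge2$ and an integer $P$ with $\max\{p,h\}\le P\le h^{13^d}$ such that*
$$|1-\lambda_i^p|\le h^{-1}|1-\lambda_i|^2+P^{-4}\qquad(1\le i\le d).$$

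*Proof.* Arrange that $|1-\lambda_i|$ is nonincreasing, and put $P_i:=h^{13^i}$. Let $k\ge0$ be the least index such that $k=d$ or $|1-\lambda_{k+1}|\le P_k^{-5}$. Set $P:=P_k$.

For each $i\le k$, divide the circle into $P_{i-1}^{12}$ equal arcs. This divides the $k$-torus into $P/h$ boxes. Dirichlet's box principle, applied to the points $(\lambda_i^{2\nu})_{i\le k}$ with $0\le\nu\le P/h$, gives an even $p\in[2,P]$ with
$$|1-\lambda_i^p|\le2\pi P_{i-1}^{-12}\le h^{-1}|1-\lambda_i|^2\qquad(i\le k).$$
For $i>k$ we have $|1-\lambda_i^p|\le pP^{-5}\le P^{-4}$. □

**Lemma 2.7** ([17])**.** *Let $\nu_n\ge0$ satisfy $\nu_{n+1}\le(1-\lambda_n)\nu_n+\lambda_n\delta_n+\eta_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, $\delta_n\to0$ and $\sum|\eta_n|<\infty$. Then $\nu_n\to0$.*

## 3 Main Results

We begin with the lower bound. In the example, the starting point is already almost fixed by both mappings.

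**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Assume (B1)–(B3). For every sufficiently large regular $N$ and every $d\ge6$, there are orthogonal $d\times d$ matrices $S,T$ and a unit vector $u$ with $r(u)\le1/N$ such that (1.1), with $f\equiv u$ and $x_1=u$, gives*
$$\|x_N-Tx_N\|\ge c\,L_N^{-2(0.98)^d}.$$

*Proof.* Write $\alpha,\beta,\gamma$ for $\alpha_N,\beta_N,\gamma_N$, and put $\ell:=\beta L_N$ and $\tau_n:=\beta(N-n)$. We use three absolute constants $\Lambda\ge1$, $Y_*\ge\Lambda^{1000}$ and $\ell_0$, chosen sufficiently large in this order. Implied constants do not depend on them. The proof has six steps, and in the first five we assume $\ell\ge\ell_0$.

**Step (I): Construction of $S$ and $T$.** Let $j$ be the least positive integer such that $M:=\beta N/j\le\ell^{1.1}$. If $j=1$, then $M\ge\ell$. If $j\ge2$, then $M>\ell^{1.1}/2$ and $\ell=\beta/\alpha$. In both cases $\alpha/\beta\le1/\ell\le M^{-0.9}$. Define
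$$a_1:=2\pi/M,\qquad Y_1:=(\Lambda/a_1)^{1/2},\qquad Y_k:=Y_1^{(0.9)^{k-1}}\quad(k\ge0).$$
Take $\ell_0$ so large that $Y_1\ge Y_*$. Let $K\ge1$ be the largest integer with $4K+2\le d$ and $Y_K\ge Y_*$. For $2\le k\le K$, let $a_k$ be the least integer multiple of $a_1$ that is at least $Y_k^{-1.999}$. Put
$$b_k:=a_kY_k,\quad\Lambda_k:=b_kY_k\quad(1\le k\le K),\qquad b_{K+1}:=Y_K^{-2}.$$
Then $\Lambda_1=\Lambda$, and $\Lambda_k\ge Y_k^{0.001}$ for $k\ge2$. Since $\Lambda\le Y_1^{0.001}$, we also have, wherever the terms are defined,

$$a_k\le2Y_k^{-1.999},\qquad b_k\le2Y_k^{-0.999},\qquad M\ge Y_1^{1.999}.\tag{3.1}$$

For $0\le k\le K$, let $t_k$ be the largest integer multiple of $\beta$ not exceeding $Y_k^{0.998}$. Then $t_0\le M/4$, and $Y_k^{1.108}\le t_{k-1}\le Y_k^{1.109}$ for $k\ge1$.

Take an orthonormal basis $e_0,\dots,e_{2K},g_1,\dots,g_{2K+1}$ of $\mathbb R^{4K+2}$, and put $u:=e_0$ and $g:=g_{2K+1}$. Define skew-symmetric operators $A,B$ by $Ae_0=Ag=0$ and
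$$\begin{aligned}Ae_i&=a_{\lceil i/2\rceil}g_i,&Ag_i&=-a_{\lceil i/2\rceil}e_i&&(1\le i\le2K),\\ Be_{i-1}&=b_{\lceil i/2\rceil}g_i,&Bg_i&=-b_{\lceil i/2\rceil}e_{i-1}&&(1\le i\le2K+1).\end{aligned}$$
Set
$$S:=\exp\Big(\frac{\beta}{\gamma N}B\Big),\qquad T:=\exp(\beta A)\ \text{ on }g^\perp,\qquad Tg:=-g.$$
Both act as the identity on any remaining coordinates of $\mathbb R^d$. Clearly $Tu=u$ and $\|Su-u\|\le1/N$. Since $\beta Na_k\in2\pi\mathbb Z$, we have

$$T^n=\exp(-\tau_nA)\quad\text{on }g^\perp.\tag{3.2}$$

**Step (II): The iterate at $n_1:=N-t_0/\beta$.** We show that

$$\|x_{n_1}-\xi e_0\|\lesssim Y_1^{-0.001}\quad\text{for some }\xi\text{ with }e^{-O(\Lambda)}\le\xi\le1.\tag{3.3}$$

Let $n_0:=1$ if $j=1$, and $n_0:=\lceil N-N/(2j)\rceil$ otherwise. For $n_0\le n\le n_1$, put
$$\sigma_n:=\frac{n\rho_n}{N\rho_N},\qquad v_n:=\frac{b_1\sigma_n}2,\qquad w_n:=v_n\cot\frac{\pi\tau_n}M,$$
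$$\phi_n:=e_0+v_ng_1+w_ne_1+w_n(v_ng_2+w_ne_2).$$

The number $s=\tau_n/M$ lies in $(0,1)$ if $j=1$ and in $(0,1/2]$ otherwise, and $n/N=1-s/j$. On these ranges $(1-s/j)\cot\pi s$ is $O(1/s)$, with derivative $O(1/s^2)$. Moreover, $\rho_n/\rho_N$ is monotone and at most $1$, and $b_1M=2\pi Y_1$. Therefore

$$b_1,\ |v_n|,\ |w_n|\lesssim\frac{Y_1}{\tau_n},\qquad\max_n\|\phi_n-e_0\|+\sum_n\|\phi_{n+1}-\phi_n\|\lesssim\frac{Y_1}{t_0}\le Y_1^{-0.1}.\tag{3.4}$$

By (3.2), $(I-T^n)(v_ng_i+w_ne_i)=2v_ng_i$ for $i=1,2$. Hence
$$(T^n-I)\phi_n+\sigma_nB(e_0+v_ng_1+w_ne_1)=-2v_n^2e_0.$$
Note that $\gamma_nn\beta/(\gamma N)=\beta_n\sigma_n\le4\beta$. Keep the cosine term of $S^ne_0$ exactly and linearize its sine term. Linearize $S^n$ on $v_ng_1+w_ne_1$, and bound $S^n-I$ directly on the last term of $\phi_n$. This gives $G_n\phi_n=-\lambda_ne_0+\eta_n$, where
$$0\le\lambda_n:=2\beta_nv_n^2+\gamma_n\Big(1-\cos\frac{n\beta b_1}{\gamma N}\Big)\lesssim\beta b_1^2,$$
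$$\|\eta_n\|\lesssim\beta\Big(b_1^3+b_1^2\frac{Y_1}{\tau_n}+(b_1+b_2)\frac{Y_1^2}{\tau_n^2}\Big)\lesssim\beta(b_1+b_2)\frac{Y_1^2}{\tau_n^2}.$$
Thus $\lambda_n\le1/4$. Summing over $n_0\le n<n_1$, we get
$$\sum\lambda_n\lesssim Mb_1^2=2\pi\Lambda,\qquad\sum\|\eta_n\|\lesssim Y_1^{2-0.899}/t_0\le Y_1^{-0.007}.$$

Define scalars by $\xi_{n_0}:=1$ and $\frac12(\xi_{n+1}-\xi_n)=\alpha_n(1-\bar\xi_n)-\lambda_n\bar\xi_n$. Induction gives $0<(1-2\lambda_n)\xi_n\le\xi_{n+1}\le1$. So $\xi:=\xi_{n_1}$ has the required size.

The defect of $z_n:=\xi_n\phi_n$ is
$$\varepsilon_n=(\alpha_n-\lambda_n\bar\xi_n)(\phi_n-e_0)-\bar\xi_n\eta_n+O(\|\phi_{n+1}-\phi_n\|).$$
Iterate Lemma 2.4(i). Since $\sum_n\alpha_n\prod_{n<i<n_1}(1-\alpha_i)\le1$, the defects contribute $O(\Lambda Y_1^{-0.1}+Y_1^{-0.007})$. If $j=1$, the initial error is $O(Y_1^{-0.1})$. If $j\ge2$, it is $O(1)$ and is multiplied by at most
$$e^{-\alpha(n_1-n_0)}\le e^{-M/(5\ell)}\le e^{-M^{0.09}/10}\lesssim1/M.$$
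Together with (3.4), this proves (3.3).

**Step (III): A curve from $e_{2k-2}$ to $e_{2k}$.** Fix $1\le k\le K$, and put $Y:=Y_k$ and $s:=t/Y$. We construct an approximate solution of $\frac12z'+(B-tA)z=0$ on $I_k$, where $I_k:=[t_k,t_{k-1}]$ for $k<K$ and $I_K:=[0,t_{K-1}]$.

For $k<K$, let
$$\hat e(t):=e_{2k}+\frac{Y_{k+1}}te_{2k+1}+\frac{Y_{k+1}^2}{t^2}e_{2k+2},\qquad\zeta(t):=b_{k+2}\frac{Y_{k+1}^2}{t^2}g_{2k+3}.$$
For $k=K$, let $\hat e:=e_{2K}$ and $\zeta:=b_{K+1}g$. With the convention $a_0g_0=0$, the operator $B-tA$ acts by
$$e_{2k-2}\mapsto b_kg_{2k-1}-ta_{k-1}g_{2k-2},\qquad e_{2k-1}\mapsto b_k(g_{2k}-sg_{2k-1}),\qquad\hat e\mapsto-b_ksg_{2k}+\zeta,$$
$$g_{2k-1}\mapsto b_k(se_{2k-1}-e_{2k-2}),\qquad g_{2k}\mapsto b_k(se_{2k}-e_{2k-1}).$$

With $Z:=(1+s^2+s^4)^{1/2}$, define the functions of $s$
$$(\psi_0,\psi_1,\psi_2):=\frac{(s^2,s,1)}Z,\qquad\chi_1:=\frac{2s+s^3}{2Z^3},\qquad\chi_2:=\frac{1+2s^2}{2Z^3}.$$
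They have bounded variation on $[0,\infty)$. Writing a dot for $d/ds$, they satisfy
$$\psi_0=s\psi_1,\quad\psi_1=s\psi_2,\quad\tfrac12\dot\psi_0=\chi_1,\quad\tfrac12\dot\psi_1=\chi_2-s\chi_1,\quad\tfrac12\dot\psi_2=-s\chi_2.$$
Put
$$\chi:=\Lambda_k^{-1}(\chi_1g_{2k-1}+\chi_2g_{2k}),\qquad z(t):=\xi\,(\psi_0e_{2k-2}+\psi_1e_{2k-1}+\psi_2\hat e+\chi).$$
Since $b_k/\Lambda_k=1/Y$, these identities give
$$\tfrac12z'+(B-tA)z=\xi\Big[\tfrac12\big(\psi_2(\hat e-e_{2k})\big)'+\tfrac12\chi'-ta_{k-1}\psi_0g_{2k-2}+\psi_2\zeta\Big].$$

We integrate the norms of the four terms in brackets over $I_k$.

- The first gives $O(Y_{k+1}/t_k)=O(Y^{-0.098})$.
- The second gives $O(1/\Lambda_k)$.
- The third gives $O(a_{k-1}t_{k-1}^2)=O(Y^{-0.003})$.
- The fourth gives $O(Y^{-0.809+1.8-0.998})=O(Y^{-0.007})$ if $k<K$, and $O(Y^{-2+1.109})$ if $k=K$.

Consequently,

$$\int_{I_k}\big\|\tfrac12z'+(B-tA)z\big\|\,dt\lesssim\frac\xi{\Lambda_k}+Y^{-0.003},\qquad\sup_{I_k}\|z\|+\int_{I_k}\|z'\|\,dt\lesssim1.\tag{3.5}$$

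At $t=t_{k-1}$ we have $s\ge Y^{0.108}$, while $s\le Y^{-0.002}$ for $t\le t_k$. So, for $t\in I_k$ with $t\le t_k$,

$$\|z(t_{k-1})-\xi e_{2k-2}\|+\|z(t)-\xi e_{2k}\|\lesssim\xi/\Lambda_k+Y^{-0.002}.\tag{3.6}$$

**Step (IV): The iterates follow these curves.** Let $V\subseteq g^\perp$ be the span of the basis vectors occurring in $z$. By (3.1), for $v\in V$ and $i=1,2$,
$$\|A^iv\|\lesssim Y^{-1.799i}\|v\|,\qquad\|B^iv\|\lesssim Y^{-0.809i}\|v\|.$$
Let $t\in J_n:=[\tau_{n+1},\tau_n]\subseteq I_k$. Then $t\le Y^{1.109}$ and $1-n/N\le\tau_n/M\le Y^{-0.89}$. Taylor's formula, (2.2) and (3.2) give
$$\|(B-tA)v\|\lesssim Y^{-0.69}\|v\|,\qquad\|\beta^{-1}G_nv-(B-tA)v\|\lesssim Y^{-1.38}\|v\|.$$
Also $\alpha_n\lesssim\beta M^{-0.9}\le\beta Y^{-1.38}$. The defect of $z_n:=z(\tau_n)$ is
$$\varepsilon_n=-\int_{J_n}\big(\tfrac12z'+(B-tA)z\big)dt+\int_{J_n}\big((B-tA)z-\beta^{-1}G_n\bar z_n\big)dt-\alpha_n(u-\bar z_n).$$
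Since $\|z(t)-\bar z_n\|\le\int_{J_n}\|z'\|$, the last two terms have norm $O(\beta Y^{-1.38}+Y^{-0.69}\int_{J_n}\|z'\|)$. By (3.5),
$$\sum_{J_n\subseteq I_k}\|\varepsilon_n\|\lesssim\xi/\Lambda_k+Y^{-0.003}+Y^{1.109-1.38}+Y^{-0.69}.$$

Start from (3.3), and apply Lemma 2.4(i) and (3.6) for $k=1,\dots,K$. For an absolute constant $c_1$ we obtain
$$\|x_n-\xi e_{2K}\|\le c_1\Big(\frac\xi\Lambda+\sum_{k=1}^KY_k^{-0.001}\Big)\qquad(0\le\tau_n\le t_K).$$
Since $Y_{k-1}=Y_k^{10/9}$, the sum is at most $2Y_*^{-0.001}$ for large $Y_*$. Fix $\Lambda\ge4c_1$. Since $\xi\ge e^{-O(\Lambda)}$, we may then take $Y_*$ so large that

$$\|x_n-\xi e_{2K}\|\le\xi/2\qquad(0\le\tau_n\le t_K).\tag{3.7}$$

**Step (V): The residual at step $N$.** Apply Lemma 2.4(ii) for $0<\tau_n\le t_K$, with
$$e=e_{2K},\qquad\kappa=\xi/2,\qquad\theta=\beta Y_K^{-2}/(\gamma N).$$
Its hypotheses hold by (3.7) when $Y_*$ is large. By (2.2), $\omega_n\lesssim\beta$, and $\omega_n\ge\beta$ for odd $n$. Hence, for a small absolute $c_2>0$ and $y_*:=c_2\xi Y_K^{-2}$,
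$$(1+\omega_n)(y_{n+1}-y_*)\ge(1-\omega_n)(y_n-y_*).$$
There are $t_K/\beta$ such steps. Thus $y_N\ge y_*-2e^{-t_K/3}\ge y_*/2$, again for large $Y_*$. Since $Tg=-g$,
$$\|x_N-Tx_N\|\ge2y_N\ge c_2e^{-O(\Lambda)}Y_K^{-2}.$$
If $Y_{K+1}<Y_*$, the right side is bounded below by an absolute positive constant. Otherwise $K\ge(d-5)/4$, and
$$Y_K^2\le(\Lambda L_N^{1.1})^{(0.9)^{(d-9)/4}}\le\Lambda^2L_N^{2(0.98)^d}.$$
This proves the theorem when $\ell\ge\ell_0$.

**Step (VI): The case $\ell<\ell_0$.** For large $N$, (B3) then gives $N\beta<\ell_0$. Take orthonormal vectors $u,g$. Let $Tu=u$ and $Tg=-g$, and let $S$ rotate their plane through $\theta=1/(2N^2)$. Extend both by the identity.

Lemma 2.4(i) with $z_n=u$ gives $\|x_n-u\|\le1/2$ for $n\le N$. So Lemma 2.4(ii) applies with $e=u$ and $\kappa=1/2$, and it shows that $y_n\ge0$. For $N/2\le n<N$ we have $\omega_n\lesssim\ell_0/N$ and $\gamma_n\kappa n\theta\ge1/(32N)$. Iterating gives $y_N\gtrsim e^{-O(\ell_0)}$, which finishes the proof. □

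Next we show that nonlinear mappings in $\mathbb R^d$ obey an upper bound of the same form.

**Theorem 3.2.** *Assume (B1)–(B3). For every sufficiently large regular $N$ and every $d\ge1$,*
$$\mathcal R_N(d)\lesssim\beta_N^{-1/2}L_N^{-26^{-d}/48}.$$

*Proof.* Translate a common fixed point to $0$, and write $\beta,\gamma,L$ for $\beta_N,\gamma_N,L_N$. Put $h:=\lfloor L^{1/(24d\cdot13^d)}\rfloor$. Since $96d\cdot13^d\le48\cdot26^d$, it suffices to prove

$$\beta\,r(x_N)^2\lesssim h^{-1/2}.\tag{3.8}$$

This is trivial for $h<7$, so assume $h\ge7$.

**Step (I): An approximate period.** Put $P_*:=h^{13^d}$, so that $d\le P_*$ and $P_*^{24d}\le L\le N$. Apply Lemma 2.5 with $n=\lceil N/2\rceil$. It gives orthogonal matrices $U_T,U_S$ that approximate $T,S$ on $T^n(C),S^n(C)$, respectively, with error $O(P_*^{-5})$. These sets are invariant under the respective mappings and contain the ranges of all higher powers.

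Together the two matrices have at most $d$ conjugate pairs of nonreal eigenvalues. Apply Lemma 2.6 to representatives of these pairs, obtaining $p$ and $P\le P_*$. As $p$ is even, its conclusion also holds for the eigenvalues $\pm1$. For $U\in\{U_T,U_S\}$ and $y,y'\in C$, the spectral theorem gives

$$|\langle(I-U^p)y',y\rangle|\le h^{-1}\|(I-U)y'\|\,\|(I-U)y\|+4P^{-4}.\tag{3.9}$$

From now on $N-P^3\le n\le N$. By (2.2), the numbers $\alpha_n$, $|\beta_n-\beta|$ and $|\gamma_n-\gamma|$ are $O(P^{-4})$. Put $\Phi_n:=\beta\|T\bar x_n-\bar x_n\|^2+\gamma\|S\bar x_n-\bar x_n\|^2$. By (2.3), the sum of $E_n$ over this range is $O(1)$. So Lemma 2.3 yields

$$\sum_{n=N-P^3}^{N-1}\big(\|x_{n+1}-x_n\|^2+\Phi_n\big)\lesssim1.\tag{3.10}$$

**Step (II): Comparison with the translated sequence.** Put $\Delta_n:=x_{n+p}-x_n$. For $n<N-p$, let $y:=T^n\bar x_n$ and $y':=T^n\bar x_{n+p}$. Then $\|y'-y\|\le\|\bar\Delta_n\|$ and $\|T^py'-U_T^py'\|\lesssim P^{-4}$. Hence
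$$\begin{aligned}2\langle T^py'-y-\bar\Delta_n,\bar\Delta_n\rangle&\le\|T^py'-y\|^2-\|\bar\Delta_n\|^2\\&\le\|U_T^py'-y\|^2-\|y'-y\|^2+O(P^{-4})\\&=2\langle(I-U_T^p)y',y\rangle+O(P^{-4}).\end{aligned}$$
By nonexpansiveness, $\|(I-U_T)y\|\le\|T\bar x_n-\bar x_n\|+O(P^{-5})$, and similarly for $y'$ and $\bar x_{n+p}$. The same estimates hold for $S$.

Subtract (2.1) at $n$ from (2.1) at $n+p$, and take the inner product with $4\bar\Delta_n$. By (3.9),

$$\|\Delta_{n+1}\|^2\le\|\Delta_n\|^2+O\big(h^{-1}(\Phi_n+\Phi_{n+p})+P^{-4}\big).\tag{3.11}$$

**Step (III): The last iterate.** By (3.10) and the Cauchy–Schwarz inequality,
$$\sum_{n=N-P^3}^{N-p}\|\Delta_n\|^2\lesssim p^2.$$
Thus $\|\Delta_n\|^2\lesssim1/P$ for some $n$ in this range. Summing (3.11) from that index and using (3.10), we get $\|x_N-x_{N-p}\|^2\lesssim1/h$. Since $p\ge2$, (2.3) now gives
$$2(E_{N-2}+E_{N-1})\le\|x_{N-p}\|^2-\|x_N\|^2+O(P^{-3})\lesssim h^{-1/2}.$$
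Finally, (2.4) with $n=N-2$ and $x=x_N$ proves (3.8). □

The bases $0.98$ and $1/26$ in (1.3) do not match, and we have not optimized them. Also, if $\beta_n$ decays like a power of $n$, Theorem 3.2 gives no information for large $d$, although Theorem 3.1 still applies.

**Open Question:** What is the correct base, and can the factor $\beta_N^{-1/2}$ be removed from Theorem 3.2?

## 4 Applications

Put $\varepsilon_0:=ce^{-2}$, with $c$ from Theorem 3.1. Since $0.98<e^{-1/50}$, that theorem produces a residual of at least $\varepsilon_0$ at each large regular $N$ in dimension $\lceil50\log\log N\rceil$.

### 4.1 The Optimal Exponent and the Critical Dimension

**Theorem 4.1.** *Assume (B1). Let $\alpha_n=(n+1)^{-q}$ with $0<q\le1$, and let $\beta_n/\gamma_n$ be constant or equal to $1/\log(n+2)$.*

*(i) For $d\ge6$, the lower and upper limits of $-\log\mathcal R_N(d)/\log N$ as $N\to\infty$ lie between $q\,26^{-d}/48$ and $2q(0.98)^d$.*

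*(ii) For fixed $\varepsilon\in(0,\varepsilon_0]$ and all large $N$, the least $d$ with $\mathcal R_N(d)\ge\varepsilon$ satisfies*
$$\tfrac14\log\log N\le d\le\lceil50\log\log N\rceil.$$

*Proof.* Every index is regular, $L_N/N^q\to1$ and $\beta_N^{-1}\le2\log N$ for large $N$. So (i) follows from (1.3). The upper bound in (ii) was noted above. Conversely, if $\mathcal R_N(d)\ge\varepsilon$, Theorem 3.2 gives
$$q\,26^{-d}\log N\lesssim\log(1/\varepsilon)+\log\log N.$$
Since $\log26<4$, the lower bound follows. □

### 4.2 Arbitrarily Slow Asymptotic Regularity

The matrices in Theorem 3.1 depend on $N$. A direct sum turns them into a single example.

**Theorem 4.2.** *Assume (B1)–(B3), and let $\mu_n>0$ with $\mu_n\to0$. There are orthogonal operators $S,T$ on $\ell^2$ and a vector $u$ in the unit ball such that (1.1), with $f\equiv u$ and $x_1=u$, converges strongly to a common fixed point, but*
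$$\limsup_{n\to\infty}\frac{\|x_n-Tx_n\|}{\mu_n}=\infty.$$
*If $\gamma_n\to1$, the example satisfies all the hypotheses (1.2).*

*Proof.* First consider the orthogonal case in finite dimension. Let $F$ be the subspace of common fixed points, $z:=P_Fu$ and $\nu_n:=\|x_n-z\|^2$. Since $F$ and $F^\perp$ are invariant, $P_Fx_n=z$ for all $n$. The function $r$ is a norm on $F^\perp$. So Lemma 2.3 gives some $\kappa\in(0,1)$ such that, for large $n$,
$$\nu_{n+2}\le(1-\kappa\beta_{n+1})\nu_n+O(\alpha_{n+1})+O(\alpha_n-\alpha_{n+1}).$$
By (B2) and (B3), Lemma 2.7 applies to the even and to the odd indices. Hence $x_n\to z$.

Now choose large regular indices $N_1<N_2<\cdots$ with $\mu_{N_i}\le4^{-i}$. Let $(S_i,T_i,u_i)$ be an example from Theorem 3.1 whose $T_i$-residual at step $N_i$ is at least $\varepsilon_0$. Put
$$S:=\bigoplus S_i,\qquad T:=\bigoplus T_i,\qquad u:=\bigoplus2^{-i}u_i.$$
The iteration splits into blocks and is linear in $u$. Therefore $\|x_{N_i}-Tx_{N_i}\|/\mu_{N_i}\ge2^i\varepsilon_0$.

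The $i$-th block of $x_n$ converges to a common fixed point of $S_i,T_i$ and has norm at most $2^{-i}$. Thus $x_n$ converges strongly to a common fixed point $z$ of $S,T$. Both $\|T^nx_n-x_n\|$ and $\|S^nx_n-x_n\|$ are at most $2\|x_n-z\|$, which gives the last assertion. □

### 4.3 Selection of the Best Iterate

The dependence on dimension disappears if one may select an iterate. The following estimate is the analogue for (1.1) of the quadratic bound in [11].

**Theorem 4.3.** *Assume (B1)–(B3). Let $C$ be a closed convex subset of diameter at most $2$ in any real Hilbert space, and let $S,T:C\to C$ be nonexpansive with a common fixed point. For all large regular $N$,*
$$\min_{N/2\le n<N}r(x_n)\lesssim(\beta_NL_N)^{-1/2}.$$

*Proof.* By (2.2)–(2.4), $\beta_N\sum_{N/2\le n<N}r(x_n)^2\lesssim1+N\alpha_N$. Divide by $N\beta_N$. □

For example, take $\alpha_n=1/(n+1)$ and $\beta_n=\gamma_n$. Some iterate before $x_N$ always has residual $O(N^{-1/2})$, while $x_N$ itself can have residual at least $\varepsilon_0$ in dimension $O(\log\log N)$.

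## References

[1] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46-55.

[2] H.K. Xu, M.A. Alghamdi, N. Shahzad, The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces, Fixed Point Theory Appl. 2015:41 (2015).

[3] L.-C. Zhao, S.-S. Chang, C.-F. Wen, Viscosity approximation methods for the implicit midpoint rule of asymptotically nonexpansive mappings in Hilbert spaces, J. Nonlinear Sci. Appl. 9 (2016) 4478-4488.

[4] J. Schu, Iterative construction of fixed points of asymptotically nonexpansive mappings, J. Math. Anal. Appl. 158 (1991) 407-413.

[5] S. Dhakal, W. Sintunavarat, The viscosity implicit midpoint rule for finding common fixed points of two asymptotically nonexpansive mappings with applications, Thai J. Math. 17 (2) (2019) 495-514.

[6] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017) 640-660.

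[7] N. Dumitru, L. Leuştean, Quantitative asymptotic regularity and $T$-asymptotic regularity for the inexact generalized Halpern iteration, arXiv:2603.17105 (2026).

[8] L. Leuştean, P. Pinto, Rates of asymptotic regularity for the alternating Halpern-Mann iteration, arXiv:2206.02226 (2022).

[9] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. 39th International Conference on Machine Learning (2022).

[10] U. Kohlenbach, B. Lambov, Bounds on iterations of asymptotically quasi-nonexpansive mappings, Proc. International Conference on Fixed Point Theory and Applications (Valencia, 2003), Yokohama Publishers (2004) 143-172.

[11] U. Kohlenbach, L. Leuştean, Asymptotically nonexpansive mappings in uniformly convex hyperbolic spaces, J. Eur. Math. Soc. 12 (2010) 71-92.

[12] N.V. Vitanov, A.A. Rangelov, B.W. Shore, K. Bergmann, Stimulated Raman adiabatic passage in physics, chemistry, and beyond, Rev. Mod. Phys. 89 (2017) 015006.

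[13] T. Kato, On the adiabatic theorem of quantum mechanics, J. Phys. Soc. Japan 5 (1950) 435-439.

[14] E. Kopecká, V. Müller, A product of three projections, Studia Math. 223 (2014) 175-186.

[15] H. Freudenthal, W. Hurewicz, Dehnungen, Verkürzungen, Isometrien, Fund. Math. 26 (1936) 120-122.

[16] P. Alestalo, D.A. Trotsenko, J. Väisälä, Isometric approximation, Israel J. Math. 125 (2001) 61-82.

[17] H.K. Xu, Iterative algorithms for nonlinear operators, J. Lond. Math. Soc. 66 (2002) 240-256.
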